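\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{Worst-case GMRES for Maxwell's equations on a square with absorbing boundary conditions: the exponent $7/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability and boundedness of a weak problem give an exclusion and an inclusion region for the pseudospectrum of its finite element matrix. Hannukainen derived such regions for the Helmholtz equation and proposed extending the analysis to Maxwell's equations. We determine how much the regions can give in the unpreconditioned case. Consider lowest-order edge elements on a quasi-uniform mesh of a convex polygon, with the first-order absorbing boundary condition, wave-number $\kappa\ge1$ and $\kappa^2h$ sufficiently small. We show that the matrix satisfies the same inclusion and exclusion as the Helmholtz matrix, and that GMRES reaches a fixed tolerance in $O(\kappa^{-1/6}h^{-7/6})$ steps. Our main result is a matching lower bound for the worst right-hand side on a uniformly meshed square. The familiar count $h^{-1}$ therefore fails. If the boundary coefficient $\ii\kappa$ is replaced by $\kappa e^{\ii\vartheta}$, the sharp exponent becomes $1/2+\pi/(2\pi-\vartheta)$. This is proved for $0<\vartheta\le2\pi/3$, and for all $0<\vartheta<\pi$ if also $\kappa^3h\ge1$. The lower bound persists under Jacobi preconditioning.
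\end{abstract}

\section{Introduction}

Absorbing boundary conditions make the finite element matrices of time-harmonic wave problems non-normal. The term responsible is small. When the mass matrix is scaled to unit size, the boundary term has norm of order $\kappa/h$ and the principal part has norm of order $h^{-2}$. Here $\kappa$ is the wave-number and $h$ is the mesh size. One might therefore expect that, for fixed $\kappa$, GMRES needs about $h^{-1}$ steps, like the conjugate gradient method for the Poisson problem. We show that this is false for Maxwell's equations.

Our starting point is the work of Hannukainen \cite{Ha}, who bounds the pseudospectrum using only properties of the weak problem. For the two-dimensional Helmholtz equation, in the above scaling, stability excludes a disc around the origin and boundedness confines the field of values (FOV) to a strip. The two sets are
\begin{equation}\label{eq:regions}
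B(0,c\kappa)\qquad\mbox{and}\qquad\{\,z \;:\; |z|\le Ch^{-2},\ 0\le\Im z\le C\kappa/h\,\}.
\end{equation}
No iteration count is derived from these sets in \cite{Ha}, and Maxwell's equations are named there as a direction for further work. The two questions turn out to have a common answer.

Good tools for upper bounds are available. Beckermann and Crouzeix \cite{BeCr} and Crouzeix and Greenbaum \cite{CrGr} bound GMRES by an approximation problem on the FOV with a disc removed. Spillane and Szyld \cite{SpSz} study the approximation problem on rectangles. Such problems are governed by potential theory \cite{DrToTr}, where corners produce fractional powers. Recently Chen, Epperly, Mahoney, Meyer and Urschel \cite{Ch} related the complexity of solving linear systems to the angle of a wedge free of eigenvalues. For wave problems there are upper bounds under strong trapping \cite{Ma} and for Maxwell's equations with absorption and domain decomposition \cite{Bo}. Shin and Fan \cite{ShFa} examined the effect of near-zero Maxwell eigenvalues on iterative solvers.

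These results do not show that a given finite element matrix is hard. Its spectrum is a finite set, and a Krylov method can exploit this \cite{BeKu}. The usual lower bound, that information must cross the mesh, stops at $h^{-1}$ steps. We know of no earlier lower bound with a larger exponent for the Maxwell matrix.

In this paper we consider lowest-order edge elements in two dimensions with $\kappa\ge1$ and boundary coefficient $\kappa e^{\ii\vartheta}$, $0<\vartheta<\pi$. The usual absorbing condition has $\vartheta=\pi/2$. On quasi-uniform meshes of convex polygons with $\kappa^2h$ small, the regions \eqref{eq:regions} remain valid. Adding G\aa rding's inequality and the phase of the boundary term, we find that GMRES reaches a fixed tolerance in at most a constant times
\begin{equation}\label{eq:count}
\kappa\,(\kappa h)^{-\gamma},\qquad \gamma=\frac12+\frac{\pi}{2\pi-\vartheta},
\end{equation}
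steps. The main result, Theorem \ref{th:main}, is that on a uniformly meshed square some right-hand side needs this many steps, provided that $\vartheta\le2\pi/3$ or $\kappa^3h\ge1$. For $\vartheta=\pi/2$ the count is $\kappa^{-1/6}h^{-7/6}$. No argument based only on \eqref{eq:regions} and G\aa rding's inequality can thus give a smaller one.

The cause is a family of almost curl-free modes concentrated at the boundary. Their eigenvalues follow the ray $\arg z=\vartheta$ up to modulus $\kappa/h$, and this ray forms a corner with the ordinary eigenvalues along the positive axis. A related family of eigenvalues is known for the continuous dissipative Maxwell system \cite{Pe}. The main work is to show that the discrete eigenvalues, which only approximately follow the two rays, constrain a polynomial as strongly as the whole inclusion region does.

Section 2 fixes the notation. Section 3 proves an upper and a lower bound for general matrices. Section 4 applies them, first briefly to the Helmholtz equation for comparison and then to Maxwell's equations. Section 5 lists what remains open.

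\section{Preliminaries}

Let $a(\cdot,\cdot)$ be a sesquilinear form on a finite element space $V$, and let $\vec x_u$ be the coefficient vector of $u\in V$. The matrix $A$ is defined by $a(u,v)=\vec x_v^*A\vec x_u$. We write $|\cdot|$ for the Euclidean and spectral norms, and $FOV(A)=\{\vec x^*A\vec x:|\vec x|=1\}$. If $|A^{-1}|\le1/R$, then the $\epsilon$-pseudospectrum avoids the disc $B(0,R-\epsilon)$. It always lies within distance $\epsilon$ of $FOV(A)$. These are the exclusion and inclusion of \cite{Ha}, and we work directly with $|A^{-1}|$ and $FOV(A)$.

The worst relative residual after $n$ steps of GMRES is
\[
\psi_n(A):=\max_{|\vec r|=1}\ \min_{\deg p\le n,\ p(0)=1}|p(A)\vec r|.
\]
For $0<tol<1$, let $N(tol)$ be the least $n$ with $\psi_n(A)\le tol$. Multiplying $A$ by a nonzero scalar does not change $\psi_n$. Multiplying residual polynomials gives
\begin{equation}\label{eq:submult}
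\psi_{n+m}(A)\le\psi_n(A)\psi_m(A).
\end{equation}
A lower bound for $\psi_n$ applies to every method whose residual is a polynomial in $A$ of degree at most $n$, equal to one at the origin, applied to the initial residual. This includes restarted and polynomially preconditioned methods.

For upper bounds we use the following known result.

\begin{theorem}[Beckermann and Crouzeix]\label{th:BC}
Let $P\supset FOV(A)$ be compact and convex, and let $|A^{-1}|\le1/\rho$. Suppose that $X=P\setminus B(0,\rho)$ is bounded by a rectifiable Jordan curve whose part on $|z|=\rho$ is a half circle. Let $G$ be the Green function of $\mathbb C\setminus X$ with pole at infinity. Then $\psi_n(A)\le5e^{-nG(0)}$.
\end{theorem}

Indeed, Theorem 2(a) and inequality (5) of \cite{BeCr}, where $v(X)=2$ for a half circle, give $(1-2e^{-nG(0)})\psi_n\le3e^{-nG(0)}$. The stated form follows since $\psi_n\le1$.

We also use Harnack's inequality in the upper half-plane. If $g$ is positive and harmonic there, then
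\begin{equation}\label{eq:harnack}
g(w)\ge\frac{\Im w\,\Im w'}{|w-\overline{w'}|^2}\,g(w').
\end{equation}

Throughout, $\vartheta\in(0,\pi)$ is fixed and
\[
\beta:=\frac{\pi}{2\pi-\vartheta}\in\Big(\frac12,1\Big).
\]
The constants $c,C>0$ may depend on $\vartheta$, and in Section 4 on the domain and the mesh regularity. They never depend on $\kappa$, $h$ or $n$. We write $X\asymp Y$ if $cY\le X\le CY$.

\section{Abstract Framework}

The estimates involve four scales $0<R_0\le R_1\le R_2\le R_3$. For Maxwell's equations they will be of order $\kappa$, $\kappa^2$, $\kappa/h$ and $h^{-2}$. Define
\begin{equation}\label{eq:Nstar}
N_*:=\frac{R_1}{R_0}\Big(\frac{R_2}{R_1}\Big)^{\beta}\Big(\frac{R_3}{R_2}\Big)^{1/2}.
\end{equation}
We first show that an exclusion and an inclusion give convergence in $O(N_*)$ steps.

\begin{theorem}\label{th:upper}
Suppose that $|A^{-1}|\le1/R_0$ and that $FOV(A)$ is contained in
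\[
P:=\{z:|z|\le R_3,\ |z|-\Re z\le R_2\}\cap\{-R_1+x+ye^{\ii\vartheta}:x,y\ge0\}.
\]
Then $\psi_n(A)\le5\exp(-cn/N_*)$ for all $n$, where $c$ depends only on $\vartheta$.
\end{theorem}

\begin{proof}
Let $\rho=\frac14R_0\sin\vartheta$. The set $P$ is convex and coincides with the closed upper half-plane inside $B(0,2\rho)$. Hence Theorem \ref{th:BC} applies, and it suffices to prove $G(0)\ge c/N_*$. Since $|z|\le R_3$ on $X$, we have $G(z)\ge1$ for $|z|\ge4R_3$.

If $\Im w>0$, the point $z=(w+\ii\sqrt{R_2})^2$ satisfies $|z|-\Re z>R_2$. So $G(z)$ is a positive harmonic function of $w$. Using \eqref{eq:harnack} with $w=\ii\sqrt{R_2}$ and $w'=2\ii\sqrt{R_3}$ gives
\[
G(-4R_2)\ge\tfrac29(R_2/R_3)^{1/2}.
\]

Next write $z=-R_1+re^{-\ii\phi}$ with $r>0$ and $0<\phi<2\pi-\vartheta$. These points are outside $P$, so $G(z)$ is a positive harmonic function of $w=r^\beta e^{\ii\beta\phi}$ in the upper half-plane. Let $w$ and $w'$ correspond to $z=-\ii\rho/2$ and $z=-4R_2$. Then $\Im w\ge cR_0R_1^{\beta-1}$, $\Im w'\ge cR_2^\beta$ and $|w|+|w'|\le CR_2^\beta$. Therefore
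\[
G(-\ii\rho/2)\ge c\,\frac{R_0}{R_1}\Big(\frac{R_1}{R_2}\Big)^\beta G(-4R_2).
\]
Finally, $G(0)\ge\frac13G(-\ii\rho/2)$ by Harnack's inequality in $B(0,\rho)$.
\end{proof}

The three factors in \eqref{eq:Nstar} come from sectors of opening $\pi$, $2\pi-\vartheta$ and $2\pi$. To reverse the estimate, we need a growth bound in a sector for a polynomial that is controlled only at discrete points near the two sides. The next lemma provides it. It is in the spirit of the sampling theorem of Duffin and Schaeffer \cite{DuSc}, but the distance from the points to the sides may be much larger than their spacing. We write $M_p(r):=\max_{|z|\le r}\log|p(z)|$.

\begin{lemma}\label{le:sector}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $\theta\in[0,\pi]$, $b=\pi/(2\pi-\theta)$, $r_0,R,S>0$ and $E\subset\mathbb C$. Suppose that for each $\alpha\in\{0,\theta\}$ and each $r$ with $r_0\le r\le R$ there is $\lambda\in E$ such that
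\begin{equation}\label{eq:sample}
|\Re(e^{-\ii\alpha}\lambda)-r|\le c_0\frac rS\Big(\frac Rr\Big)^b,\qquad
|\Im(e^{-\ii\alpha}\lambda)|\le r_0+c_0\frac{r^2}{R}.
\end{equation}
If a polynomial $p$ satisfies $|p|\le1$ on $E$ and $M_p(R)\le S$, then
\[
M_p(\min\{r_0,R\})\le C_0\big(1+S(r_0/R)^b\big).
\]
\end{lemma}

\begin{proof}
Scale so that $R=1$. Increasing $r_0$ weakens the hypothesis. We may therefore assume that $S_0:=Sr_0^b\ge1$, and prove the bound $CS_0$.

\emph{Step 1: a barrier.} Let $d(z)\in[0,\pi/(2b)]$ be the angle between $z$ and the nearer of the rays $\arg z=0$ and $\arg z=\theta$. For $|z|\le1$ and $s=|z|^b$, set
\[
\Phi(z):=4Sf_s(d(z)),\qquad f_s(\phi):=4s\sin b\phi+s^2\cos2b\phi .
\]
With $y=\sin b\phi$ we have $f_s=4sy+s^2(1-2y^2)$, which is nondecreasing in $y\in[0,1]$. Hence
\begin{equation}\label{eq:barrier}
4S|z|^{2b}\le\Phi(z)\le16S|z|^b .
\end{equation}
Let $\phi$ be the angle measured from one side of a sector. In the sector of opening $2\pi-\theta$ we have $\Phi=4Sf_s(\phi)$, which is harmonic. In the sector of opening $\theta$ we have $\Phi=4S\min\{f_s(\phi),f_s(\theta-\phi)\}$. So $\Phi$ is continuous, and it is superharmonic off the two rays.

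There is an absolute constant $D_0\ge1$ such that, for $z,z'$ in the closed unit disc and $\varrho=|z-z'|>0$,
\begin{equation}\label{eq:osc}
|\Phi(z')-\Phi(z)|\le\frac{D_0}{40}\,S\varrho\,(|z|+\varrho)^{b-1}.
\end{equation}
For $\varrho\le|z|/2$ this follows from $|\nabla\Phi|\le24S|z|^{b-1}$, and otherwise from \eqref{eq:barrier}. Fix $\delta>0$ with $2D_0\delta\le1$ and $80(\delta^{1/2}+\delta)\le1$, and put $c_0=\min\{\delta/9,1/(24D_0)\}$.

If $r_0\ge\delta$, then $M_p(1)\le S\le S_0/\delta$ and we are done. Assume $r_0<\delta$ and let
\[
B:=\max_{|z|\le1}\big(\log|p(z)|-\Phi(z)\big).
\]
By \eqref{eq:barrier}, $M_p(r_0)\le B+16S_0$. So it suffices to bound $B$, and we may assume $B>0$. For $|z|\ge1/2$ we have $\Phi\ge S\ge\log|p|$. By the maximum principle, $B$ is thus attained at a point $z_*=r_*e^{\ii\alpha}$ with $\alpha\in\{0,\theta\}$ and $0\le r_*<1/2$.

\emph{Step 2: interpolation near $z_*$.} Put
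\[
r=\max\{r_*,r_0\},\qquad\rho=r^{1-b}r_0^b+\delta r^{1+b},\qquad k=\lceil D_0S\rho r^{b-1}\rceil .
\]
Then $r_0\le\rho\le2r$ and $40\rho\le1/2$. Since $S\rho r^{b-1}=S_0+\delta Sr^{2b}\ge1$,
\begin{equation}\label{eq:k}
k\le2D_0S\rho r^{b-1}=2D_0(S_0+\delta Sr^{2b}).
\end{equation}
For $j=1,\dots,k$, apply \eqref{eq:sample} at $r+j\rho/k\le\min\{3r,1\}$ to obtain $\lambda_j\in E$. The error along the ray is at most $3c_0r^{1-b}/S\le\rho/(4k)$. The error across it is at most $r_0+9c_0r^2\le\rho$. Consequently
\[
|\lambda_j-z_*|\le4\rho,\qquad|\lambda_j-\lambda_l|\ge\frac{|j-l|\rho}{2k}.
\]
Let $I$ be the polynomial of degree less than $k$ interpolating $p$ at these points. Lagrange's formula gives
\[
|I(z_*)|\le\sum_{j=1}^k\frac{(8k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(16k)^{k-1}}{(k-1)!}\le16^{k-1}e^k .
\]
By the choice of $z_*$ and \eqref{eq:osc}, we have $|p|\le e^k|p(z_*)|$ on the circle $|z-z_*|=40\rho$. Hermite's remainder formula on this circle gives
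\[
|p(z_*)-I(z_*)|\le(4/36)^ke^k|p(z_*)|\le\tfrac12|p(z_*)| .
\]
Hence $|p(z_*)|\le e^{4k}$. Using \eqref{eq:barrier}, \eqref{eq:k} and $Sr^{2b}\le Sr_*^{2b}+S_0$, we conclude that
\[
B\le4k-4Sr_*^{2b}\le(8D_0+4)S_0 . \qedhere
\]
\end{proof}

We apply the lemma once for each factor of $N_*$. Let $(b_1,b_2,b_3)=(1,\beta,1/2)$, and define $F$ on $[R_0,R_3]$ by
\[
F(R_0)=1,\qquad F(r)=F(R_{j-1})(r/R_{j-1})^{b_j}\quad\mbox{for }R_{j-1}\le r\le R_j .
\]
Then $F(R_3)=N_*$. The function $r/F(r)$ is nondecreasing and at least $R_0$. It is the eigenvalue spacing needed at distance $r$ from the origin.

\begin{assumption}\label{ass:E}
There are a constant $D\ge1$ with $R_3\ge2D^2R_1$ and a finite family of eigenpairs $(\lambda_\nu,\vec x_\nu)$ of $A$ with the following properties.
\begin{itemize}
\item[(E1)] For each real $r$ with $|r|\le R_1/D$, some $\lambda_\nu$ satisfies $|\lambda_\nu-r|\le DR_0$.
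\item[(E2)] For each $r$ with $DR_1\le r\le R_2/D$, some $\lambda_\nu$ satisfies
\[
|\Re(e^{-\ii\vartheta}\lambda_\nu)-r|\le DR_0,\qquad|\Im(e^{-\ii\vartheta}\lambda_\nu)|\le D(R_1+r^2/R_2).
\]
\item[(E3)] For each $r$ with $DR_1\le r\le R_3/D$, some $\lambda_\nu$ satisfies
\[
|\Re\lambda_\nu-r|\le Dr/F(r),\qquad|\Im\lambda_\nu|\le DR_1 .
\]
\item[(E4)] For all coefficients $y_\nu\in\mathbb C$,
\[
D^{-1}\sum|y_\nu|^2\le\Big|\sum y_\nu\vec x_\nu\Big|^2\le D\sum|y_\nu|^2 .
\]
\end{itemize}
\end{assumption}

Nothing is assumed about the other eigenvectors of $A$.

\begin{theorem}\label{th:lower}
Under Assumption \ref{ass:E} there are $c,C>0$, depending only on $D$, such that $\psi_n(A)\ge\exp(-Cn/N_*)$ for $n\le cN_*$.
\end{theorem}

\begin{proof}
Let $1\le n\le tN_*$, where $t>0$ will be small depending on $D$. Let $p$ have degree at most $n$ and satisfy $|p(\lambda_\nu)|\le1$ for all $\nu$. We claim that
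\begin{equation}\label{eq:claim}
M_p(c_0R_j/D)\le K_j\big(1+tF(R_j)\big),\qquad j=3,2,1,0,
\end{equation}
with constants $K_j$ that depend on $D$ but not on $t$.

For $j=3$, apply (E3) at $r=(1+l/n)R_3/(2D)$, $l=0,\dots,n$. The errors in the real parts are at most $DR_3/N_*\le R_3/(8Dn)$ if $t\le1/(8D^2)$. We obtain eigenvalues $z_l$ with $|z_l|\le2R_3$ and $|z_l-z_m|\ge|l-m|R_3/(4Dn)$. Lagrange's formula gives
\[
|p(z)|\le(24Dn)^n/n!\le(24eD)^n\quad\mbox{for }|z|\le R_3,
\]
which proves \eqref{eq:claim} for $j=3$.

Suppose that \eqref{eq:claim} holds for some $j\ge1$. If $tF(R_j)\le1$, it holds for $j-1$ with constant $2K_j$. Otherwise we use Lemma \ref{le:sector} with
\[
R=c_0R_j/D,\qquad r_0=DR_{j-1},\qquad S=2K_jtF(R_j).
\]
For $j=3$ take $\theta=0$ and use (E3). For $j=2$ take $\theta=\vartheta$ and use (E2) and (E3). For $j=1$ take $\theta=\pi$ and use (E1). In each case $b=b_j$, and the second inequality in \eqref{eq:sample} holds. The error along the ray is at most
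\[
\frac{Dr}{F(r)}=\frac{Dr}{F(R_j)}\Big(\frac{R_j}r\Big)^{b},
\]
so the first inequality holds if $2K_jt\le c_0^2/D^2$. Since $S(r_0/R)^b\le2K_jD^2c_0^{-1}\,tF(R_{j-1})$, the lemma gives \eqref{eq:claim} for $j-1$.

Now fix $t$. The case $j=0$ shows that $|p(0)|\le C\max_\nu|p(\lambda_\nu)|$ for every $p$ of degree at most $tN_*$. By the Hahn--Banach theorem, there are weights with $\sum|w_\nu|\le C$ such that $p(0)=\sum w_\nu p(\lambda_\nu)$ for all these $p$. As in the theory for normal matrices \cite{GrGu}, take $\vec r=\sum|w_\nu|^{1/2}\vec x_\nu$. By (E4), $|\vec r|^2\le CD$. If $p(0)=1$, then
\[
1\le\Big(\sum|w_\nu|\Big)\sum|w_\nu||p(\lambda_\nu)|^2\le CD\,|p(A)\vec r|^2 .
\]
Thus $\psi_n(A)\ge(CD)^{-1}$ for $n\le tN_*$. Finally, let $k=\lfloor tN_*/n\rfloor\ge tN_*/(2n)$. By \eqref{eq:submult}, $\psi_n^k\ge\psi_{kn}\ge(CD)^{-1}$, and the theorem follows.
\end{proof}

\section{Examples}

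In this section $\Omega\subset\mathbb R^2$ carries a shape regular, quasi-uniform mesh of size $h$. We assume $\kappa\ge1$ and $\kappa h\le1$. The $L^2(\Omega)$ norm is $\|\cdot\|_0$.

\subsection{Helmholtz equation}

We begin with the scalar problem of \cite{Ha}, which serves as a reference. Let $A$ be $h^{-2}$ times the matrix of
\[
(\nabla u,\nabla v)-\kappa^2(u,v)+\ii\kappa(u,v)_{\partial\Omega}
\]
for linear elements. Every point of $FOV(A)$ has the form $z=k-\kappa^2m+\ii\kappa s$ with
\begin{equation}\label{eq:kms}
0\le k\le Ch^{-2},\qquad0\le m\le C,\qquad0\le s\le Ch^{-1}.
\end{equation}
These bounds give the strip in \eqref{eq:regions} and G\aa rding's inequality $\Re z\ge-C\kappa^2$. They allow $R_2\asymp\kappa/h$ in Theorem \ref{th:upper}.

The scalar problem has one further property. The multiplicative trace inequality gives $s\le C(1+\sqrt k)$, and so
\[
|z|-\Re z\le C\kappa^2+\sqrt{k^2+C\kappa^2k}-k\le C\kappa^2 .
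\]
We may therefore take $R_2\asymp R_1\asymp\kappa^2$. Whenever the exclusion $|A^{-1}|\le C/\kappa$ holds, Theorem \ref{th:upper} applies with $N_*\asymp h^{-1}$. There is no such trace inequality in $H(\curl)$.

\subsection{Maxwell's equations on a convex polygon}

Let $\Omega$ be a convex polygon and let $V$ be the lowest-order N\'ed\'elec space on triangles or rectangles \cite{Mo}. With $\tau:=\kappa e^{\ii\vartheta}$, define
\begin{equation}\label{eq:maxwell}
a(u,v):=(\curl u,\curl v)-\kappa^2(u,v)+\tau(u_T,v_T)_{\partial\Omega}.
\end{equation}
Here $\curl u=\partial_1u_2-\partial_2u_1$, and $u_T=n_1u_2-n_2u_1$ is the tangential component. The entries of $\vec x_u$ are the usual edge integrals, so $|\vec x_u|\asymp\|u\|_0$.

By inverse inequalities, every point of $FOV(A)$ has the form $k-\kappa^2m+\tau s$ with \eqref{eq:kms}. This gives the inclusion in \eqref{eq:regions}. The exclusion follows by the duality argument of Schatz \cite{Sc}, under the mesh condition used in \cite{Ha}. See \cite{CF} for the corresponding analysis of mixed methods in acoustics.

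\begin{lemma}\label{le:stab}
If $\kappa^2h$ is sufficiently small, then $|A^{-1}|\le C/\kappa$.
\end{lemma}

\begin{proof}
For $g\in L^2(\Omega)$, consider
\[
-\Delta\phi-\kappa^2\phi=g\ \mbox{ in }\Omega,\qquad\partial_n\phi=\tau\phi\ \mbox{ on }\partial\Omega .
\]
We need the estimates
\begin{equation}\label{eq:melenk}
\|\nabla\phi\|_0+\kappa\|\phi\|_0\le C\|g\|_0,\qquad\|\phi\|_{H^2}\le C\kappa\|g\|_0 .
\end{equation}
For $\vartheta=\pi/2$ they are due to Melenk \cite{Me}. We recall the proof, which works for every $\vartheta\in(0,\pi)$. Regularity for the Neumann problem on a convex polygon \cite{Gri} gives
\[
\|\phi\|_{H^2}\le C(\|g\|_0+\kappa^2\|\phi\|_0+\kappa\|\phi\|_{H^1}),
\]
so the first estimate implies the second. Testing with $\phi$ gives
\[
\kappa\|\phi\|_{0,\partial\Omega}^2\le C\|g\|_0\|\phi\|_0,\qquad\|\nabla\phi\|_0^2\le\kappa^2\|\phi\|_0^2+C\|g\|_0\|\phi\|_0 .
\]
Place the origin inside $\Omega$, so that $x\cdot n\ge c$. Rellich's identity reads
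\[
2\kappa^2\|\phi\|_0^2=2\Re(g,x\cdot\nabla\phi)+\int_{\partial\Omega}\Big(2\Re(\partial_n\phi\;x\cdot\nabla\bar\phi)+(x\cdot n)(\kappa^2|\phi|^2-|\nabla\phi|^2)\Big).
\]
The boundary integral is at most $C\kappa^2\|\phi\|_{0,\partial\Omega}^2$ by Young's inequality. This proves \eqref{eq:melenk}, and $\phi$ exists by the Fredholm alternative.

Now let $u\in V$ satisfy $a(u,v)=(f,v)$ for all $v\in V$, and put $g=\curl u$. The real and imaginary parts of the equation with $v=u$ give
\begin{equation}\label{eq:energy}
\kappa\|u\|_0\le C(\|g\|_0+\|f\|_0).
\end{equation}
Let $w=(-\partial_2\phi,\partial_1\phi)$. Then $\curl w=\Delta\phi$, $w_T=\tau\phi$ and $(u,w)=(u_T,\phi)_{\partial\Omega}-(g,\phi)$. Since $|\tau|=\kappa$, we get $a(u,w)=-\|g\|_0^2$.

Let $\Pi w\in V$ have the same edge integrals as $w$, so that $\|w-\Pi w\|_0\le Ch\|w\|_{H^1}$. The function $g$ is constant on each element and $u_T$ is constant on each boundary edge. Hence $a(u,w-\Pi w)=-\kappa^2(u,w-\Pi w)$, and
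\[
\|g\|_0^2\le|(f,\Pi w)|+\kappa^2|(u,w-\Pi w)|\le C\big(\|f\|_0+\kappa^3h\|u\|_0\big)\|g\|_0 .
\]
For small $\kappa^2h$, this and \eqref{eq:energy} give $\kappa\|u\|_0\le C\|f\|_0$. Every vector $\vec b$ is the load vector of some $f\in V$ with $\|f\|_0\le C|\vec b|$, so the lemma follows.
\end{proof}

We can now apply Theorem \ref{th:upper} with $R_0=c\kappa$ and $(R_1,R_2,R_3)=C(\kappa^2,\kappa/h,h^{-2})$. With $\gamma=\frac12+\beta$ as in \eqref{eq:count}, this gives the following bound.

\begin{theorem}\label{th:maxupper}
Let $A$ be the matrix of \eqref{eq:maxwell} on a convex polygon. If $\kappa^2h$ is sufficiently small, then $\psi_n(A)\le5\exp(-cn\kappa^{-1}(\kappa h)^\gamma)$ for all $n$.
\end{theorem}

\subsection{Maxwell's equations on a square}

Let $\Omega=(-1,1)^2$ be divided into squares of side $h$, where $1/h$ is an integer. We verify Assumption \ref{ass:E} with
\[
(R_0,R_1,R_2,R_3)=(\kappa,\kappa^2,\kappa/h,h^{-2}),\qquad N_*=\kappa(\kappa h)^{-\gamma}.
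\]

The eigenvalue problem for $A$ admits separated solutions. Set
\[
\ell=1+\frac h2,\qquad\omega=\frac{\kappa^2h^2}6,\qquad\tilde\tau=\tau+\frac{\kappa^2h}2,\qquad\hat q=\frac2h\sin\frac{qh}2\quad(q\in\mathbb C).
\]
Let $s_q$ be the piecewise linear interpolant of $\sin qx$ on $[-1,1]$. Let $c_q$ be the piecewise constant function equal to $\cos qx$ at the midpoints. Then $s_q'=\hat qc_q$.

\begin{lemma}\label{le:sep}
Suppose that $\xi,\zeta,\mu\in\mathbb C$ satisfy, with nonzero denominators,
\begin{gather}
\frac{\hat\xi^2}{\mu-\omega\hat\xi^2}+\frac{\hat\zeta^2}{\mu-\omega\hat\zeta^2}=1,\label{eq:disp}\\
\mu\cos(q\ell)+\tilde\tau\hat q\sin q=0\quad\mbox{for }q=\xi\mbox{ and }q=\zeta .\label{eq:bc}
\end{gather}
Then $A\vec x_u=\lambda\vec x_u$, where $\lambda=\mu-\kappa^2$ and
\begin{equation}\label{eq:mode}
u(x,y)=\Big(-\frac{\hat\zeta\,c_\xi(x)s_\zeta(y)}{\mu-\omega\hat\zeta^2},\ \frac{\hat\xi\,s_\xi(x)c_\zeta(y)}{\mu-\omega\hat\xi^2}\Big).
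\end{equation}
\end{lemma}

\begin{proof}
For continuous piecewise linear $f,v$ on $[-1,1]$, let
\[
\langle f,v\rangle=h\sum_{|jh|\le1}f(jh)\bar v(jh),\qquad[f,v]=f(1)\bar v(1)+f(-1)\bar v(-1).
\]
Integration over each element gives $(f,v)=\langle f,v\rangle-\frac h2[f,v]-\frac{h^2}6(f',v')$. Hence
\begin{equation}\label{eq:T}
T(f,v):=\lambda\langle f,v\rangle+\kappa^2(f,v)-\tau[f,v]=\mu\langle f,v\rangle-\omega(f',v')-\tilde\tau[f,v].
\end{equation}
With $J=\bar v(1)-\bar v(-1)$ we have $[s_q,v]=J\sin q$. Summation by parts gives $(c_q,v')=\hat q\langle s_q,v\rangle+J\cos(q\ell)$. So \eqref{eq:bc} implies
\[
\hat q\,T(s_q,v)=(\mu-\omega\hat q^2)(c_q,v').
\]
By \eqref{eq:disp}, $\curl u=c_\xi(x)c_\zeta(y)$. Take $w=(g(x)v(y),0)$ with $g$ piecewise constant. Then
\[
a(u,w)-\lambda\vec x_w^*\vec x_u=(c_\xi,g)\Big(-(c_\zeta,v')+\frac{\hat\zeta\,T(s_\zeta,v)}{\mu-\omega\hat\zeta^2}\Big)=0 .
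\]
The same calculation applies to $w=(0,v(x)g(y))$, and these fields span $V$.
\end{proof}

The eigenvectors need not be orthogonal. We will keep only every $K$th frequency and use the following discrete inequality of Ingham type \cite{In}.

\begin{lemma}\label{le:ingham}
There are absolute constants $c,C>0$ and an integer $K\ge2$ with the following property. Let $d\in\{1,2\}$ and $h\le1/4$, and let $\mathcal G$ be a translate of $h\mathbb Z^d$. Let finitely many $k_\nu\in\mathbb C^d$ satisfy
\[
|\Im k_\nu|_\infty\le2,\qquad|\Re k_\nu|_\infty\le1/h,\qquad|\Re k_\nu-\Re k_{\nu'}|_\infty\ge K\quad(\nu\ne\nu').
\]
Then $f(x)=\sum y_\nu e^{\ii k_\nu\cdot x}$ satisfies
\[
c\sum|y_\nu|^2\le h^d\sum_{\mathcal G\cap[-\frac12,\frac12]^d}|f|^2\le h^d\sum_{\mathcal G\cap[-1,1]^d}|f|^2\le C\sum|y_\nu|^2 .
\]
\end{lemma}

\begin{proof}
Fix a smooth function $0\le w\le1$ supported in $[-\frac12,\frac12]^d$ and equal to one on $[-\frac14,\frac14]^d$. Consider the Gram matrix
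\[
\Gamma_{\nu\nu'}=h^d\sum_{x\in\mathcal G}w(x)e^{-\Im(k_\nu+k_{\nu'})\cdot x}\,e^{\ii\Re(k_\nu-k_{\nu'})\cdot x}.
\]
Its diagonal entries lie between two positive constants. For $\nu\ne\nu'$ let $\Delta=|\Re(k_\nu-k_{\nu'})|_\infty$. Since $h\Delta\le2$, we have $|e^{\ii h\Delta}-1|\ge h\Delta/2$. Three summations by parts in a direction attaining $\Delta$ give $|\Gamma_{\nu\nu'}|\le C\Delta^{-3}$. By separation, the off-diagonal row sums are at most $CK^{-3}$. For large $K$, Gershgorin's theorem gives the lower bound. The same argument with $w(x/4)$ gives the upper bound.
\end{proof}

We fix this $K$ and construct three families of eigenpairs. They depend on a small number $\eta>0$, which will be fixed depending only on $\vartheta$. We assume $\kappa h\le\eta^3$. In the next four proofs, the constants $c$, $C$ and those in $O(\cdot)$ are independent of $\eta$, while $D$ is taken large depending on $\eta$ and $\vartheta$.

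The first family covers the positive axis. Let $q_j=\pi(Kj+\frac12)/\ell$ for $j\ge1$.

\begin{lemma}\label{le:volume}
Whenever $\kappa/\eta\le q_j\le\eta/h$ and $q_k\le q_j/8$, equations \eqref{eq:disp} and \eqref{eq:bc} have a solution with $|\xi-q_j|\le1$, $|\zeta-q_k|\le1$ and $|\mu|\asymp q_j^2$. If $\vartheta\le2\pi/3$ or $\kappa^3h\ge1$, the corresponding eigenvalues satisfy (E3).
\end{lemma}

\begin{proof}
Let $0<|\xi|\le1/h$ and $|\zeta|\le|\xi|/4$. Then $Z=\hat\zeta^2/\hat\xi^2$ satisfies $|Z|\le1/9$. With $\mu=\hat\xi^2m$, equation \eqref{eq:disp} becomes
\[
m^2-(1+\omega)(1+Z)m+\omega(2+\omega)Z=0 .
\]
For $\omega=0$ it has the simple root $1+Z$. For small $\omega$ this continues to a root that is analytic in $(Z,\omega)$, real for real arguments, and equal to $1+\omega$ at $Z=0$. So \eqref{eq:disp} has an analytic solution $\mu=\mathcal M(\xi,\zeta)$ with
\begin{equation}\label{eq:M}
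\mathcal M=(1+\omega)\hat\xi^2+(1+O(\omega))\hat\zeta^2,\qquad|\partial_\xi\mathcal M|\le C|\xi|,\qquad|\partial_\zeta\mathcal M|\le C|\zeta| .
\end{equation}

Put $\xi=q_j+s$ and $\zeta=q_k+s'$ with $|s|,|s'|\le1$. Equations \eqref{eq:bc} become
\[
\sin(s\ell)=\pm\frac{\tilde\tau\hat\xi\sin\xi}{\mathcal M},\qquad\sin(s'\ell)=\pm\frac{\tilde\tau\hat\zeta\sin\zeta}{\mathcal M}.
\]
The right sides are continuous in $(s,s')$ and are $O(\kappa/q_j)=O(\eta)$. After taking $\arcsin$, Brouwer's theorem gives a solution with $|s|,|s'|\le C\kappa/q_j$. By \eqref{eq:M}, its eigenvalue is
\[
\lambda_{jk}=\mathcal M(q_j,q_k)-\kappa^2+O(\kappa).
\]
In particular $|\Im\lambda_{jk}|\le C\kappa$.

Let $D\kappa^2\le r\le h^{-2}/D$. We choose $j$ and $k$ greedily, as for gaps between sums of two squares \cite{BaCh}. Take the largest $q_j\le1/h$ with $\mathcal M(q_j,0)\le r+\kappa^2$. For large $D$, $q_j\asymp r^{1/2}$ lies in the permitted range, and the remaining gap is $O(q_j)$. As $k$ increases from one, $\mathcal M(q_j,q_k)$ starts at $\mathcal M(q_j,0)+O(1)$ and moves in steps $O(q_k)$. It passes $r+\kappa^2$ while $q_k\le Cq_j^{1/2}\le q_j/8$. So for some $k$,
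\[
|\lambda_{jk}-r|\le C(\kappa+r^{1/4}).
\]

We have $\kappa\le r/F(r)$, so it remains to show that $r^{-3/4}F(r)\le1$. This function decreases for $r\ge R_2$. On $[R_1,R_2]$ it equals $\kappa^{-1/2}(r/\kappa^2)^{\beta-3/4}$. If $\vartheta\le2\pi/3$, then $\beta\le3/4$ and this is at most one. For any $\vartheta$ it is at most $(\kappa^3h)^{-1/4}$.
\end{proof}

The second family passes close to the origin.

\begin{lemma}\label{le:origin}
If $\kappa\ge\eta^{-2}$, equations \eqref{eq:disp} and \eqref{eq:bc} have solutions with $\xi=\zeta=\xi_j$ whose eigenvalues satisfy (E1). They have $|\Im\xi_j|\le2$, and the numbers $\Re\xi_j$ lie in $[\kappa/2,\kappa]$ and are at least $K$ apart. If $\kappa<\eta^{-2}$, the eigenvalues of Lemma \ref{le:volume} already satisfy (E1).
\end{lemma}

\begin{proof}
If $\kappa<\eta^{-2}$, the first family contains an eigenvalue bounded in terms of $\eta$. This one eigenvalue gives (E1) for large $D$.

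Let $\kappa\ge\eta^{-2}$. For $\zeta=\xi$, equation \eqref{eq:disp} is solved by $\mu=(2+\omega)\hat\xi^2$. In the region $|\xi-\kappa/\sqrt2|\le2\eta\kappa$, $|\Im\xi|\le2$, equation \eqref{eq:bc} divided by $\kappa\hat\xi$ reads
\[
\sqrt2\cos\xi+e^{\ii\vartheta}\sin\xi+O(\eta)=0 .
\]
The zeros of the main term are given by
\[
e^{2\ii\xi}=-\frac{\sqrt2+\ii e^{\ii\vartheta}}{\sqrt2-\ii e^{\ii\vartheta}}.
\]
They form a set $\xi_*+\pi\mathbb Z$ with $|\Re\xi_*|\le\pi/2$ and $|\Im\xi_*|\le\log(1+\sqrt2)<1$. Whenever $|\pi Kj-\kappa/\sqrt2|\le\eta\kappa$, Rouch\'e's theorem gives a solution $\xi_j$ within $1/2$ of $\xi_*+\pi Kj$. With $q=\pi Kj$, its eigenvalue is
\[
(2+\omega)\hat q^2-\kappa^2+O(\kappa).
\]
The real numbers $(2+\omega)\hat q^2-\kappa^2$ run from below $-\eta\kappa^2$ to above $\eta\kappa^2$ in steps $O(\kappa)$. This proves (E1).
\end{proof}

The third family consists of the boundary modes, which produce the corner. Let $|\vec x|_Q$ be the Euclidean norm of the entries of $\vec x$ whose edge midpoints lie in $Q=[-\frac12,\frac12]^2$.

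\begin{lemma}\label{le:surface}
Whenever $\kappa/\eta\le\pi Kj\le\eta/h$, equations \eqref{eq:disp} and \eqref{eq:bc} have a solution with $|\xi-\pi(Kj-\frac14)|\le\frac12$ whose field $u_j$ is nonzero and satisfies
\begin{equation}\label{eq:decay}
|\vec x_{u_j}|_Q\le Ce^{-j/2}|\vec x_{u_j}| .
\end{equation}
The corresponding eigenvalues satisfy (E2).
\end{lemma}

\begin{proof}
Let $\chi(z)=\kappa/|z|+h|z|$. Note that $1/|z|\le\chi(z)$ and $\kappa h\le\chi(z)^2$. Put $\zeta=\ii t$, where $|\arg t|<\pi/4$ and $\chi(t)<16\eta$. Equation \eqref{eq:bc} for $\zeta$ determines $\mu$:
\begin{equation}\label{eq:mut}
\mu=\tilde\tau\,\frac2h\sinh\frac{th}2\;\frac{\sinh t}{\cosh(t\ell)}=\tau t\,(1+O(\chi(t))).
\end{equation}
Both $\omega t^2/\mu$ and $\mu/t^2$ are $O(\chi(t))$. Hence
\[
Y:=1-\frac{\hat\zeta^2}{\mu-\omega\hat\zeta^2}=\frac{t^2}\mu(1+O(\chi(t))).
\]
Equation \eqref{eq:disp} holds if $\hat\xi^2=\mu Y/(1+\omega Y)=t^2(1+O(\chi(t)))$. It therefore has an analytic solution $\xi=t(1+O(\chi(t)))$.

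We invert this relation. If $|\arg\xi|<\pi/8$ and $\chi(\xi)<8\eta$, Rouch\'e's theorem gives exactly one corresponding $t$ in the disc $|t-\xi|<|\xi|/4$. This $t$ is analytic in $\xi$. So $\mu$ is an analytic function of $\xi$, and
\begin{equation}\label{eq:muxi}
t=\xi(1+O(\chi(\xi))),\qquad\mu=\tau\xi(1+O(\chi(\xi))).
\end{equation}
On the disc $|\xi-\pi(Kj-\frac14)|\le\frac12$, the remaining equation \eqref{eq:bc}, divided by $\mu$, reads
\[
\cos\xi+\sin\xi+O(\eta)=0 .
\]
The main term vanishes only at the centre, so Rouch\'e's theorem gives a solution $\xi_j$.

Let $r_j=\kappa\pi Kj$. By \eqref{eq:muxi}, the eigenvalues satisfy
\[
e^{-\ii\vartheta}\lambda_j=r_j+O(\kappa^2+hr_j^2/\kappa)=r_j(1+O(\eta)).
\]
Cauchy's estimate gives $|\mu'(\xi)|\le C\kappa$ within distance $2$ of the interval $[\kappa/\eta,\eta/h]$. Hence $|\lambda_{j+1}-\lambda_j|\le C\kappa$. For large $D$, the numbers $\Re(e^{-\ii\vartheta}\lambda_j)$ thus cross the range $D\kappa^2\le r\le\kappa/(Dh)$ in steps $O(\kappa)$. The one nearest to $r$ has $r_j\asymp r$. This proves (E2).

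Both amplitudes in \eqref{eq:mode} have modulus $\asymp1/\kappa$, and $|\Im\xi_j|\le\frac12$. At the edge midpoints in $Q$, the tangential components of $u_j$ are therefore $O(\kappa^{-1}e^{\Re t/2})$. So $|\vec x_{u_j}|_Q\le C\kappa^{-1}e^{\Re t/2}$. On the horizontal mesh lines with $y\ge3/4$ we have $|\sinh ty|\ge ce^{3\Re t/4}$. Applying Lemma \ref{le:ingham} to $\cos\xi_jx$ on these lines gives $|\vec x_{u_j}|\ge c\kappa^{-1}e^{3\Re t/4}$. Since $\Re t\ge2j$, \eqref{eq:decay} follows.
\end{proof}

\begin{lemma}\label{le:riesz}
After normalization, the eigenvectors of Lemmas \ref{le:volume}--\ref{le:surface} together satisfy (E4).
\end{lemma}

\begin{proof}
Up to orientation, an entry of $\vec x_u$ is $h$ times the tangential component of $u$ at an edge midpoint. The midpoints of the vertical edges are the points of a translate of $h\mathbb Z^2$ in $[-1,1]^2$. The same holds for the horizontal edges.

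Normalize the fields of the first two families so that the second component is $s_\xi(x)c_\zeta(y)$. The first component is then a bounded multiple of $c_\xi(x)s_\zeta(y)$. At the midpoints, each component is a combination of the four exponentials with frequencies $(\pm\xi,\pm\zeta)$. In the second component their coefficients have modulus $1/4$. For small $\eta$, all these frequencies together satisfy the hypotheses of Lemma \ref{le:ingham}. So a combination $\vec U$ of these eigenvectors with coefficient vector $\vec y$ satisfies
\[
c|\vec y|\le|\vec U|_Q\le|\vec U|\le C|\vec y| .
\]

Normalize the boundary modes by $|\vec x_{u_j}|=1$, and let $\vec W=\sum z_j\vec x_{u_j}$. Apply Lemma \ref{le:ingham} with $d=1$ and frequencies $\pm\xi_j$ to each horizontal row of midpoints, both for $\vec W$ and for each mode separately. Summing over the rows gives $|\vec W|\asymp|\vec z|$. Since $j\ge1/(\pi K\eta)$, \eqref{eq:decay} and the Cauchy--Schwarz inequality give $|\vec W|_Q\le Ce^{-c/\eta}|\vec z|$. Therefore
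\[
|\vec y|\le C|\vec U+\vec W|+Ce^{-c/\eta}|\vec z|,\qquad|\vec z|\le C|\vec U+\vec W|+C|\vec y| .
\]
For small $\eta$ this gives $|\vec y|+|\vec z|\le C|\vec U+\vec W|$. The reverse bound follows from the triangle inequality.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $A$ be the matrix of \eqref{eq:maxwell} on the uniform square mesh of $(-1,1)^2$, with $\kappa\ge1$ and $0<\vartheta<\pi$. Assume that $\vartheta\le2\pi/3$ or $\kappa^3h\ge1$. Put
\[
N_*=\kappa(\kappa h)^{-\gamma},\qquad\gamma=\frac12+\frac\pi{2\pi-\vartheta}.
\]
There are $c,C>0$, depending only on $\vartheta$, such that for $\kappa h\le c$,
\begin{equation}\label{eq:main}
\psi_n(A)\ge\exp(-Cn/N_*)\qquad\mbox{for all }n\le cN_* .
\end{equation}
If $\kappa^2h\le c$, then for every $0<tol<1$,
\[
c\,N_*\min\{1,\log(1/tol)\}\le N(tol)\le C\,N_*\log(5/tol).
\]
\end{theorem}

\begin{proof}
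Fix $\eta$ small enough for Lemmas \ref{le:volume}--\ref{le:riesz}. Then (E1)--(E4) hold with a constant $D$ depending only on $\vartheta$. For small $\kappa h$ we also have $R_3\ge2D^2R_1$. Theorem \ref{th:lower} gives \eqref{eq:main}, and hence the lower bound for $N(tol)$. The upper bound follows from Theorem \ref{th:maxupper}.
\end{proof}

For $\vartheta=\pi/2$ this gives $N_*=\kappa^{-1/6}h^{-7/6}$. The phases $\vartheta=\pi/4$ and $\vartheta=2\pi/3$ give the exponents $15/14$ and $5/4$. On meshes with $\kappa^{-3}\le h\le c\kappa^{-2}$, every $\gamma\in(1,3/2)$ occurs for some phase.

The bound \eqref{eq:main} carries over to the cubic mesh of a box that is periodic in $x_3$. The fields $(u_1,u_2,0)$ that do not depend on $x_3$ form an invariant subspace, on which the matrix acts as $hA$.

\subsection{Jacobi preconditioned Maxwell's equations}

The boundary term in \eqref{eq:maxwell} contributes only to the diagonal of $A$. One might hope that diagonal scaling removes its effect, but the lower bound is unchanged.

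\begin{corollary}
Under the assumptions of \eqref{eq:main}, and with possibly different constants, the same lower bound holds for $A\,\mathrm{diag}(A)^{-1}$.
\end{corollary}

\begin{proof}
The diagonal entry of $A$ is $d_0=2h^{-2}-\frac23\kappa^2$ on interior edges and $d_0/2+\tau/h$ on boundary edges. The matrix $W=\mathrm{diag}(A)/d_0$ and its inverse are uniformly bounded. If $A\vec x=\lambda W\vec x$, then $W\vec x$ is an eigenvector of $AW^{-1}$. It therefore suffices to verify (E1)--(E4) for this generalized problem.

In \eqref{eq:T}, the term $\lambda\langle f,v\rangle$ gains $\lambda(\tau/d_0-h/2)[f,v]$. The coefficient $\tilde\tau$ thus becomes $\mu h/2+\tau(1-\lambda/d_0)$. We have
\[
\cos(q+qh/2)+\tfrac h2\hat q\sin q=\cos q\cos(qh/2).
\]
So Lemma \ref{le:sep} holds with \eqref{eq:disp} and \eqref{eq:mode} unchanged, if in \eqref{eq:bc} we take
\[
\ell=1,\qquad\tilde\tau=\frac{\tau(1-\lambda/d_0)}{\cos(qh/2)}.
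\]
This $\tilde\tau$ depends analytically on the unknowns. It is $O(\kappa)$ in the proof of Lemma \ref{le:volume}. It is $\tau(1+O(\eta))$ in the proof of Lemma \ref{le:origin} and in the equation for $\xi$ in Lemma \ref{le:surface}. Nothing more about $\tilde\tau$ was used in these places. Finally, \eqref{eq:mut} is replaced by
\[
\mu=X\,\frac{d_0+\kappa^2}{d_0+X},\qquad X=\tau\,\frac2h\tanh\frac{th}2\,\tanh t,
\]
which again equals $\tau t(1+O(\chi(t)))$. The rest of the proofs of Lemmas \ref{le:volume}--\ref{le:riesz} is unchanged, and Theorem \ref{th:lower} applies.
\end{proof}

\section{Conclusions}

On quasi-uniform meshes of convex polygons with $\kappa^2h$ small, the inclusion and exclusion regions of \cite{Ha} extend to Maxwell's equations. For the usual absorbing condition, these regions and G\aa rding's inequality give $O(\kappa^{-1/6}h^{-7/6})$ GMRES steps at a fixed tolerance. The edge element matrix on a uniformly meshed square attains this count for its worst right-hand side, so the estimate cannot be improved. The better count $O(h^{-1})$ for the Helmholtz equation rests on a trace inequality that the regions do not record.

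Several questions remain. The lower bound is proved only on uniform meshes, and we do not know whether a fixed smooth source attains it. The upper and lower bounds do not match as $tol\to0$. For $\vartheta>2\pi/3$, the condition $\kappa^3h\ge1$ enters only through the gap estimate in Lemma \ref{le:volume}, and we do not know whether it is needed. A three-dimensional domain with absorption on the whole boundary is not covered.

\end{document}
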